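# Control Variates Are Nearly Optimal for Every Bounded Class, Uniformly over the Measure

Claude

*Autonomous unpublished manuscript*

*Abstract.* A control variate within $L^2$ distance $a$ of the integrand gives Monte Carlo an error of at most $a/\sqrt n$. We prove a converse that covers quasi-Monte Carlo and every other design, including adaptive, nonlinear and biased methods. Take any class of functions bounded by 1. Suppose that for each finitely supported probability measure, some method attains root mean square error $\varepsilon$ on the class from $n$ evaluations in the support. Then plain Monte Carlo with one fitted control variate attains $\varepsilon$ from $O(n\log\log(16/\varepsilon))$ evaluations, with an absolute constant. For regular rates, such as powers of $n$ times powers of $\log n$, the order is unchanged. If the given methods are linear, then $4n$ fixed control variates and $O(n)$ evaluations suffice. On a domain of $N$ points the nodes may be unrestricted, at the cost of a nearly sharp factor $\log N$. The hypothesis is then needed only in a contamination neighborhood of one measure. For a single measure the converse is false. We count only evaluations of the integrand.

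*Key words and phrases:* Adaptive sampling, baseline measure, Kolmogorov widths, minimax error, quasi-Monte Carlo, variance reduction.

## 1. INTRODUCTION

Our problem is to estimate

$$I_\mu(f)=\int f\,d\mu \tag{1}$$

from $n$ values of $f$. The probability measure $\mu$ is known, and $f$ is known to lie in a class $\mathcal F$. Monte Carlo (MC) sampling has error of order $n^{-1/2}$. One way to do better is to place the points more carefully, as in stratification or quasi-Monte Carlo (QMC). Another is to keep the points independent and subtract a control variate that resembles $f$.

Hickernell, Lemieux and Owen (2005) combined the two and observed diminishing returns. In the discussion of that paper, Meng (2005) explained this by likening regression adjustment to a fine stratification. He also asked on what grounds a Monte Carlo estimator can be called optimal, and answered by letting the baseline measure vary. The rejoinder recalled that a net can balance far more strata than it has points, which is more than least squares could fit. These remarks raise a general question. Can a well chosen design do something that no control variate can?

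For one fixed measure it can, because a design may exploit a symmetry to cancel parts of $f$ that it never learns. We show that almost none of this advantage remains when the same accuracy is required for every measure, even though the method may be redesigned for each one. Let $e_n$ be the least error of integration, and $a_n$ the least error of $L^2$ approximation, that $n$ evaluations in the support can guarantee for every finitely supported measure. For every uniformly bounded class and every $r\ge0$, we prove that

$$e_n\asymp n^{-1/2-r}\quad\Longleftrightarrow\quad a_n\asymp n^{-r}. \tag{2}$$

A fitted control variate followed by plain MC therefore attains the best such rate. The class need not be smooth or convex. The competing method may use dependent or adaptively chosen points, and may process the values in any way.

The passage from approximation to integration is classical; see Bakhvalov (1959) and Novak (1988), and more recently Oates, Girolami and Chopin (2017) and Krieg (2019). Its optimality has been examined one class at a time. Blanchet, Chen, Lu and Ying (2023) did so for moments of Sobolev functions sampled at independent points. For mixed smoothness and Lebesgue measure, it loses logarithmic factors to the randomized lattice rule of Ullrich (2017).

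The closest earlier results come from discrepancy theory and approximation theory. Matoušek, Nikolov and Talwar (2020) showed that a factorization norm determines hereditary discrepancy up to logarithms. Ullrich (2026) studied discrepancy and integration for the worst measure, obtaining hard measures from sign patterns. Li and Siegel (2024) bounded the widths of a set by the entropy numbers of its symmetric convex hull. Our theorem on linear rules is a relative of these results. We know of no earlier statement like (2) for arbitrary classes and arbitrary methods.

Section 2 defines the methods under comparison, and Section 3 reviews what control variates achieve. Section 4 states the converse, and Section 5 proves it. Section 6 gives a sharper result for linear rules. Section 7 allows nodes outside the support. Section 8 works through a function class familiar in QMC, and Section 9 has our conclusions.

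### 1.1 Notation

Throughout, $\mathcal X$ is a set and $\mathcal F$ is a nonempty class of functions $f:\mathcal X\to[-1,1]$. The set of finitely supported probability measures on $\mathcal X$ is $\mathcal M$. Continuous measures are taken up in Section 4.2.

We write $\|g\|_\mu^2=\int g^2\,d\mu$, and $\mathrm{Var}_\mu(g)$ for the variance of $g(Y)$ when $Y\sim\mu$. The restriction of $f$ to $S$ is $f|_S$. The symbols $C,C_0,C_1$ denote absolute constants. We write $b_n\asymp b_n'$ when each sequence is $O(\cdot)$ of the other.

## 2. METHODS AND THEIR ERRORS

DEFINITION 1. A deterministic $n$ point method for $\mu\in\mathcal M$ selects nodes $X_1,\dots,X_n$ in the support of $\mu$. Each node may be any function of the values of $f$ already seen, and the output may be any function of all $n$ values. A randomized method draws a deterministic one at random, from a distribution that does not depend on $f$.

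A method may depend on $\mu$ and $\mathcal F$ in any way. We require only that its error be a random variable for each fixed $f$. A method is *nonadaptive* if its nodes do not depend on the values seen. Unless we say otherwise, methods may be randomized and adaptive.

DEFINITION 2. The uniform errors of integration and approximation are

$$e_n=\sup_{\mu\in\mathcal M}\inf_{\hat I}\sup_{f\in\mathcal F}\bigl(E(\hat I-I_\mu(f))^2\bigr)^{1/2},\qquad a_n=\sup_{\mu\in\mathcal M}\inf_{h}\sup_{f\in\mathcal F}\bigl(E\|f-h\|_\mu^2\bigr)^{1/2}.$$

The infima are over $n$ point methods for $\mu$ whose output is, respectively, a number $\hat I$ or a function $h$.

Both sequences are nonincreasing. In survey terms, $\mu$ is a weighted finite population, and only its members can be interviewed. When $\mathcal X$ is finite we will also consider *unrestricted* methods, whose nodes may be anywhere in $\mathcal X$.

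## 3. CONTROL VARIATES

Suppose that a pilot of $M$ evaluations produces a function $h$. Draw $Y_1,\dots,Y_M$ independently from $\mu$ and put

$$\hat I_{\rm cv}=I_\mu(h)+\frac1M\sum_{i=1}^M\bigl(f(Y_i)-h(Y_i)\bigr). \tag{3}$$

This uses $2M$ values of $f$, since $I_\mu(h)$ needs none. Given the pilot, $\hat I_{\rm cv}$ is unbiased with variance $\mathrm{Var}_\mu(f-h)/M$. Hence

$$e_{2M}\le a_M/\sqrt M. \tag{4}$$

When $h$ is to be a combination of $J$ given functions, we can use Theorem 1.1 of Dolbeault and Chkifa (2023). Let $V\subseteq L^2(\mu)$ have dimension at most $J$. Their bound (2), with $\kappa=0$, supplies $4J$ random nodes in the support of $\mu$ and random weights, none depending on $f$, for which the weighted least squares fit $h\in V$ satisfies

$$E\|f-h\|_\mu^2\le5\min_{g\in V}\|f-g\|_\mu^2. \tag{5}$$

## 4. A CONVERSE

Let $n(\varepsilon)$ be the least $n\ge1$ with $e_n\le\varepsilon$. It is finite, because plain MC gives $e_n\le n^{-1/2}$. Let $n_{\rm cv}(\varepsilon)$ be the least $2M$ such that, for every $\mu\in\mathcal M$, some estimator (3) has root mean square error (RMSE) at most $\varepsilon$ throughout $\mathcal F$.

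THEOREM 1. *There is an absolute constant $C$ such that, for every class of functions bounded by 1 and every $0<\varepsilon\le1$,*

$$n(\varepsilon)\le n_{\rm cv}(\varepsilon)\le C\,n(\varepsilon)\log\log(16/\varepsilon).$$

In particular, $C$ does not depend on the dimension of the domain. For regular rates the iterated logarithm disappears.

THEOREM 2. *Let $\phi$ be a positive nonincreasing sequence with $\phi(n)\le D\phi(2n)$ for some $D$ and all $n$. For every class of functions bounded by 1,*

$$e_n=O\bigl(n^{-1/2}\phi(n)\bigr)\quad\Longleftrightarrow\quad a_n=O\bigl(\phi(n)\bigr).$$

*The same equivalence holds with $\asymp$ on both sides.*

Both theorems remain true when all methods, including the pilot, must be nonadaptive. Adaptive sampling therefore improves the exponent of $e_n$ exactly when it improves that of $a_n$.

### 4.1 Cautionary Example

The supremum over $\mu$ cannot be dropped. Let $\mu$ be uniform on $\{\pm1,\dots,\pm d\}$. Let $f=c+\sigma/2$, where $|c|\le1/2$ and $\sigma$ is any odd function with values $\pm1$. The antithetic rule $(f(1)+f(-1))/2$ is exact.

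Now take $c=0$ and let $\sigma(1),\dots,\sigma(d)$ be independent random signs. A pilot of size $M\le d/2$ misses at least half of the pairs $\{x,-x\}$. On each missed pair, the odd part of $f-h$ has mean square at least $1/4$. So (3) has mean square error at least $1/(8M)$ for some $f$. With this $\mu$, two well placed points are exact, while every control variate stays at the MC rate.

### 4.2 Continuous Measures

Let $\mathcal X$ be a compact metric space and let $\mathcal F$ be equicontinuous. For $\delta>0$ there is a Borel map $\psi:\mathcal X\to\mathcal X$ with finite range such that $|f-f\circ\psi|\le\delta$ for all $f\in\mathcal F$. Given a Borel probability measure $\mu$, fit $h$ for the image measure $\mu'=\mu\circ\psi^{-1}\in\mathcal M$. Then

$$\|f-h\circ\psi\|_\mu\le\delta+\|f-h\|_{\mu'}. \tag{6}$$

For such classes our upper bounds thus extend to all Borel probability measures, with an arbitrarily small increase in the error.

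## 5. LEARNING FROM AN INTEGRATION METHOD

The proof hands the integration method a random sample from $\mu$ with random weights. For a given $f$, the method can finish with only a limited number of node sets. There are too few of them to exploit a chance cancellation in the weights. If the method is accurate, it must therefore have removed the uncertainty about $f$ in all but a few directions, and a few more evaluations remove those. This determines $f$ accurately on most of the domain. We then repeat the process on the remainder.

We treat restricted and unrestricted methods together, with $e_n$ and $a_n$ referring to the setting in force. Put

$$k(n)=n\ \text{ (restricted)},\qquad k(n)=n\lceil\log_2N\rceil\ \text{ (unrestricted, } |\mathcal X|=N\ge2).$$

### 5.1 Priors

A *prior* is a finitely supported probability distribution $\Pi$ on $\mathcal F$. For $f$ in its support and finite $S\subseteq\mathcal X$, let $\Pi_{f,S}$ be $\Pi$ conditioned on $\{g:g|_S=f|_S\}$. Let $v_{f,S}(x)$ be the variance of $g(x)$ for $g\sim\Pi_{f,S}$.

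Suppose that $f\sim\Pi$ and that a method evaluates $f$ on the set $S$. Given the method's random draws and observations, the posterior distribution is $\Pi_{f,S}$. Indeed, once the draws are fixed, a function produces the same observations as $f$ exactly when it agrees with $f$ on $S$. This irrelevance of the design is familiar from survey sampling (Basu, 1969).

The following standard minimax argument takes us from priors to the worst case.

LEMMA 1. *Let $\mathcal K$ be a compact convex set, and for each $f\in\mathcal F$ let $R_f$ be a continuous affine function on $\mathcal K$. Suppose that for every prior $\Pi$, some $\kappa\in\mathcal K$ has $\sum_f\Pi(f)R_f(\kappa)\le R$. Then some $\kappa\in\mathcal K$ has $R_f(\kappa)\le R$ for all $f\in\mathcal F$.*

PROOF. For finite $\mathcal F_0\subseteq\mathcal F$, the vectors $(R_f(\kappa))_{f\in\mathcal F_0}$ form a compact convex set. If it missed $(-\infty,R]^{\mathcal F_0}$, a strictly separating hyperplane would have a nonnegative normal. After scaling, that normal would be a prior violating the hypothesis. The closed sets $\{R_f\le R\}$ therefore have the finite intersection property, and so they have a common point. □

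To apply the lemma to approximation, fix $\mu$ and $n$ and restrict the output values to $[-1,1]$. A deterministic method is a table that assigns a node, or an output, to each sequence of observed values. These tables form a product of finite sets and compact intervals, which is compact. For fixed $f$, the loss $\|f-h\|_\mu^2$ depends continuously on finitely many entries. We take $\mathcal K$ to be the Radon probability measures on the tables, with the weak* topology, and $R_f$ to be the expected loss.

### 5.2 Two Probability Bounds

The first bound is a volume comparison of the kind used by Lovász, Spencer and Vesztergombi (1986) and in Lemma 2.1 of Li and Siegel (2024).

LEMMA 2. *Let $z_1,\dots,z_m$ lie in a real Hilbert space. Suppose that $k$ of them can be listed so that each has squared distance at least $\theta>0$ from the span of those listed earlier. If $\xi\sim U(0,1)^m$, then*

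$$P\Bigl(\Bigl\|\sum_i\xi_iz_i\Bigr\|^2\le\rho^2\Bigr)\le\Bigl(\frac{18\rho^2}{k\theta}\Bigr)^{k/2}.$$

PROOF. Condition on the coefficients of the other vectors, and project the sum onto the span of the $k$ listed ones. The projection is uniform on a parallelepiped of volume at least $\theta^{k/2}$. A $k$-dimensional ball of radius $\rho$ has volume $\pi^{k/2}\rho^k/\Gamma(k/2+1)\le(2\pi e\rho^2/k)^{k/2}$, and $2\pi e<18$. □

Next let $u(x\mid T)$ be defined for points $x$ and finite sets $T$, and be nonincreasing as $T$ grows. To *scan* a sequence $Z_1,\dots,Z_m$ at level $\theta$, start with $T=\varnothing$, take the points in order, and add $Z_i$ to $T$ whenever $u(Z_i\mid T)>\theta$. The second bound is a version of the conversion from mistake bounds to prediction bounds (Littlestone, 1989).

LEMMA 3. *Scan $m$ independent draws from $\mu$, and let $T$ be the final set. For $0<\delta<1$, the probability that fewer than $k$ additions are made and yet $\mu\{x:u(x\mid T)>\theta\}>\delta$ is at most $2^k\exp(-\delta m/2)$.*

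PROOF. Let $A_i$ indicate an addition at step $i$, and let $p_i$ be its probability given the earlier draws. The product $\prod_i2^{-A_i}/(1-p_i/2)$ has mean 1. On the stated event every $p_i$ exceeds $\delta$, by monotonicity of $u$, so the product is at least $2^{-k}\exp(\delta m/2)$. Markov's inequality finishes the proof. □

### 5.3 One Round

LEMMA 4. *Let $n\ge1$, $k=k(n)$ and $0<\eta\le1/2$, and let $\varepsilon>0$ satisfy $e_n\le\varepsilon$. For every prior $\Pi$ and every $\mu\in\mathcal M$, there is a randomized procedure that evaluates $f\sim\Pi$ on a set $W$ of at most $2k$ permitted nodes and has*

$$E\,\mu\bigl\{x:v_{f,W}(x)>C_0\eta^{-12}k\varepsilon^2\bigr\}\le\eta. \tag{7}$$

PROOF. Put $\delta=\eta/5$, choose an integer $q$ with $4\delta^{-2}+1\le q\le5\delta^{-2}$, and set

$$m=qk,\qquad \rho^2=m^2\varepsilon^2/\delta,\qquad\theta=162\,q^4k\varepsilon^2/\delta^3.$$

For finite sets $S$ and $T$ define

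$$u_{f,S}(x\mid T)=E_{g\sim\Pi_{f,S}}\,v_{g,S\cup T}(x).$$

This is the squared distance in $L^2(\Pi_{f,S})$ from the random variable $g(x)$ to the space of all functions of $g|_T$. It is nonincreasing in $T$, it vanishes for $x\in S\cup T$, and it depends on $f$ only through $f|_S$.

The procedure has three steps.

1. Draw $Z_1,\dots,Z_m$ from $\mu$ and $\xi_1,\dots,\xi_m$ from $U(0,1)$, all independently. Let $\nu\in\mathcal M$ place mass proportional to $\xi_i$ at $Z_i$, adding the masses of repeated points.
2. Run a deterministic $n$ point method for $I_\nu(f)$ that has the least Bayes risk under $\Pi$. Let $S$ be its set of nodes.
3. Scan $Z_1,\dots,Z_m$ at level $\theta$ using $u_{f,S}$, which needs no evaluations. Call the result $T$. If $|T|<k$, evaluate $f$ on $T$ and put $W=S\cup T$. Otherwise put $W=S$.

In step 2, only finitely many rules for choosing nodes differ on the support of $\Pi$, and the best output is the posterior mean. A best method therefore exists and can be chosen measurably in $(Z,\xi)$. Its Bayes risk is at most the minimax risk, and hence at most $\varepsilon^2$. Clearly $|W|\le n+k\le2k$.

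The set $S$ belongs to a short list of *candidates*. In the restricted setting these are the sets $\{Z_i:i\in B\}$ with $B\subseteq\{1,\dots,m\}$ and $|B|\le n$. There are at most $(em/n)^n\le(3q)^k$ choices of $B$. In the unrestricted setting the candidates are the ranges of $n$-tuples from $\mathcal X$, and there are at most $N^n\le2^k\le(3q)^k$ of them.

Let $V_{f,S}$ be the variance of $\sum_i\xi_ig(Z_i)$ for $g\sim\Pi_{f,S}$, with $Z$ and $\xi$ held fixed. We bound the probabilities of three events.

*The first event is $V_{f,S}>\rho^2$.* Given $(Z,\xi)$, the Bayes risk in step 2 is the mean of $V_{f,S}/(\sum_i\xi_i)^2$. Thus $EV_{f,S}\le m^2\varepsilon^2$, and the event has probability at most $\delta$.

*The second event is that $|T|\ge k$ and $V_{f,S}\le\rho^2$.* Fix $f$, $Z$ and one candidate $S$. These determine the scan, while $\xi$ is still uniform. In $L^2(\Pi_{f,S})$ let $z_i=g(Z_i)-Eg(Z_i)$, so that $V_{f,S}=\|\sum_i\xi_iz_i\|^2$.

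When the scan adds $Z_i$ to the current set $T'$, every linear combination of the vectors added earlier is a function of $g|_{T'}$. The squared distance from $z_i$ to their span is therefore at least $u_{f,S}(Z_i\mid T')>\theta$. If there are $k$ or more additions, Lemma 2 gives

$$P_\xi(V_{f,S}\le\rho^2)\le\Bigl(\frac{18\rho^2}{k\theta}\Bigr)^{k/2}=\Bigl(\frac{\delta}{3q}\Bigr)^k.$$

Summing over the candidates bounds the probability of the second event by $\delta^k\le\delta$. The sum accounts for any dependence of the realized $S$ on $\xi$.

*The third event is that $|T|<k$ and $\mu\{x:u_{f,S}(x\mid T)>\theta\}>\delta$.* Fix $f$. In the restricted setting, fix $B$ and condition on $(Z_i)_{i\in B}$. For the corresponding candidate, $u_{f,S}$ is now a fixed function. The scan never adds the points indexed by $B$, and the others are at least $m-n$ independent draws from $\mu$. In the unrestricted setting each candidate is nonrandom and all $m$ draws are available.

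Since $m-n\ge k(q-1)$, Lemma 3 and a sum over the candidates bound the probability by

$$\bigl(6q\exp(-\delta(q-1)/2)\bigr)^k\le\bigl(30\delta^{-2}\exp(-2/\delta)\bigr)^k\le\delta,$$

where we used $\delta\le1/10$.

Let $\mathcal G$ be the information available after step 2. It determines $T$ and all three events. If none of them occurs, then $W=S\cup T$, and $u_{f,S}(x\mid T)\le\theta$ outside a set of measure at most $\delta$. The posterior given $\mathcal G$ is $\Pi_{f,S}$. So for $x$ outside that set,

$$E\bigl(v_{f,W}(x)\mid\mathcal G\bigr)=u_{f,S}(x\mid T)\le\theta,\qquad P\bigl(v_{f,W}(x)>\theta/\delta\mid\mathcal G\bigr)\le\delta.$$

Altogether, $E\,\mu\{v_{f,W}>\theta/\delta\}\le5\delta=\eta$. Finally, $\theta/\delta\le C_0\eta^{-12}k\varepsilon^2$ with $C_0=162\cdot5^{16}$. □

### 5.4 Several Rounds

As in boosting (Schapire, 1990), later rounds concentrate on the points that earlier ones left unsettled.

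LEMMA 5. *For $\ell=1,\dots,L$, let $n_\ell\ge1$, $k_\ell=k(n_\ell)$ and $0<\eta_\ell\le1/2$, and let $\varepsilon_\ell>0$ satisfy $e_{n_\ell}\le\varepsilon_\ell$. Put $\alpha_0=1$ and $\alpha_\ell=\eta_1\cdots\eta_\ell$. For every $\mu\in\mathcal M$, some method with $2\sum_\ell k_\ell$ evaluations has*

$$\sup_{f\in\mathcal F}E\|f-h\|_\mu^2\le C_0\sum_{\ell=1}^L\alpha_{\ell-1}\eta_\ell^{-12}k_\ell\varepsilon_\ell^2+\alpha_L. \tag{8}$$

PROOF. Fix a prior. Write $t_\ell=C_0\eta_\ell^{-12}k_\ell\varepsilon_\ell^2$, and let $U_0$ be the support of $\mu$.

In round $\ell$, do nothing if $U_{\ell-1}$ is empty. Otherwise apply Lemma 4 with fresh random draws, the current posterior as prior, and the measure $\mu(\cdot\mid U_{\ell-1})$. Let $\mathcal G_\ell$ be the information then available, and put

$$U_\ell=\{x\in U_{\ell-1}:\mathrm{Var}(f(x)\mid\mathcal G_\ell)>t_\ell\}.$$

On $U_{\ell-1}\setminus U_\ell$ set $h(x)=E(f(x)\mid\mathcal G_\ell)$. On $U_L$ set $h=0$.

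By (7), $E(\mu(U_\ell)\mid\mathcal G_{\ell-1})\le\eta_\ell\,\mu(U_{\ell-1})$, and so $E\mu(U_\ell)\le\alpha_\ell$. The event $x\in U_{\ell-1}\setminus U_\ell$ is determined by $\mathcal G_\ell$, whence

$$E\bigl[(f(x)-h(x))^2\,\mathbb 1_{x\in U_{\ell-1}\setminus U_\ell}\bigr]\le t_\ell\,P(x\in U_{\ell-1}).$$

Integrate over $x$, sum over $\ell$, and use $|f|\le1$ on $U_L$. This bounds the Bayes risk by the right side of (8). Some fixed value of the random draws gives a deterministic method that does at least as well. Because the prior was arbitrary, Lemma 1 gives (8). □

PROOF OF THEOREM 1. The first inequality holds because (3) is a $2M$ point method. For the second, let $n=n(\varepsilon)$ and $k=k(n)$. In Lemma 5 take $n_\ell=n$, $\varepsilon_\ell=\varepsilon$ and $\eta_\ell=2^{-\gamma^{\ell-1}}$, where $\gamma=25/24$. Then

$$\alpha_\ell=2^{-24(\gamma^\ell-1)},\qquad\alpha_{\ell-1}\eta_\ell^{-12}=2^{24}\eta_\ell^{12},$$

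and the second sequence is summable. We have $\alpha_L\le\varepsilon^2$ for some $L=O(\log\log(16/\varepsilon))$. So a pilot of $2kL$ evaluations attains

$$\sup_{f\in\mathcal F}E\|f-h\|_\mu^2\le C_1k\varepsilon^2. \tag{9}$$

With $M=\max(2kL,\lceil C_1k\rceil)$, the estimator (3) has RMSE at most $\varepsilon$. In the restricted setting $k=n$, which gives the theorem. □

PROOF OF THEOREM 2. By (4), monotonicity and the condition on $\phi$, the bound $a_n=O(\phi(n))$ implies $e_n=O(n^{-1/2}\phi(n))$. For the same reasons, a lower bound of order $n^{-1/2}\phi(n)$ on $e_n$ implies one of order $\phi(n)$ on $a_n$.

For the other directions, put $\eta=1/(2D^2)$. Apply Lemma 5 with sample sizes $2^j,2^{j-1},\dots,1$ and every $\eta_\ell=\eta$, and let $\varepsilon_\ell$ decrease to $e_{n_\ell}$. This yields

$$a_{2^{j+2}}^2\le C_0\eta^{-12}\sum_{i=0}^j\eta^i\,2^{j-i}e_{2^{j-i}}^2+\eta^{j+1}. \tag{10}$$

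Suppose that $ne_n^2\le c\,\phi(n)^2$ for all $n$. Since $\phi(2^{j-i})\le D^i\phi(2^j)$, term $i$ of the sum is at most $c\,2^{-i}\phi(2^j)^2$. Also $\eta^{j+1}\le2^{-j}\phi(2^j)^2/\phi(1)^2$. Thus $a_{2^{j+2}}=O(\phi(2^j))$, and it follows that $a_n=O(\phi(n))$.

It remains to bound $e_n$ below when $a_n\asymp\phi(n)$. The upper bound on $e_n$ then holds, so the estimates just made apply. Choose a fixed $i_0$ so large that, for all large $j$, the terms with $i>i_0$ and the final term together contribute at most half of the left side of (10). The remaining terms are $O(2^je_{2^{j-i_0}}^2)$ by monotonicity. So $e_{2^{j-i_0}}^2$ is at least a constant times $2^{-j}\phi(2^j)^2$. Monotonicity and the condition on $\phi$ extend this bound to all sample sizes. □

### 5.5 Nonadaptive Methods

For nonadaptive methods we average over $f$ from the start. Put $\bar v_W(x)=E_{f\sim\Pi}\,v_{f,W}(x)$. In Lemma 4 use a best nonadaptive method in step 2, and scan with $u_S(x\mid T)=\bar v_{S\cup T}(x)$. Take $z_i=g(Z_i)-E(g(Z_i)\mid g|_S)$ in $L^2(\Pi)$, and replace $V_{f,S}$ by $\|\sum_i\xi_iz_i\|^2$.

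When the scan has reached the set $T'$, the vectors already added are functions of $g|_{S\cup T'}$, so Lemma 2 applies as before. The three events have the same bounds. Now $W$ is independent of $f$, and $E\,\mu\{\bar v_W>\theta\}\le4\delta$.

In Lemma 5 keep the original prior in every round. If round $\ell$ has nodes $W_\ell$, put $U_\ell=\{x\in U_{\ell-1}:\bar v_{W_\ell}(x)>t_\ell\}$. On $U_{\ell-1}\setminus U_\ell$ let $h(x)$ be the mean of $g(x)$ under $\Pi_{f,W_\ell}$. All the sets $U_\ell$ and $W_\ell$ are independent of $f$, and the risk bound is unchanged. Nonadaptive tables form a closed set, so Lemma 1 applies to them. The two theorems then follow as before.

## 6. LINEAR RULES

A *linear rule* has the form $\hat I=w_0+\sum_{i=1}^nw_if(X_i)$, where the nodes lie in the support of $\mu$ and the joint distribution of nodes and weights does not depend on $f$. Scrambled nets and shifted lattices, once mapped to $\mu$, are of this kind. So are their combinations with least squares control variates. Let $e_n^{\rm lin}$ be $e_n$ with the infimum restricted to linear rules.

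The best that $J$ fixed control variates can do is measured by the Kolmogorov width

$$d_J=\sup_{\mu\in\mathcal M}\ \inf_{\dim V\le J}\ \sup_{f\in\mathcal F}\ \min_{g\in V}\|f-g\|_\mu.$$

THEOREM 3. *For every class of functions bounded by 1 and all $n,J\ge1$,*

$$d_{4n}\le48\sqrt n\,e_n^{\rm lin},\qquad e_{5J}^{\rm lin}\le\sqrt{5/J}\;d_J.$$

*For each $\mu\in\mathcal M$, weighted regression on $4n$ fixed control variates, followed by plain MC, attains RMSE at most $e_n^{\rm lin}$ throughout $\mathcal F$ from at most $Cn$ evaluations.*

PROOF. The second inequality follows by fitting $h$ as in (5) and averaging $J$ independent residuals.

For the first, fix $\mu$ and a prior $\Pi$. Let $\bar g$ be the prior mean. For $x$ in the support of $\mu$, put $z_x=g(x)-\bar g(x)\in L^2(\Pi)$. We claim that some $V\subseteq L^2(\mu)$ of dimension at most $2n$ has

$$E_{g\sim\Pi}\min_{g'\in V}\|g-g'\|_\mu^2\le R,\qquad R=1152\,n\,(e_n^{\rm lin})^2. \tag{11}$$

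If the $z_x$ span fewer than $2n$ dimensions, then the support of $\Pi$ lies in such a $V$. Otherwise choose $x_1,\dots,x_{2n}$ to maximize the Gram determinant of the $z_{x_i}$. Let $\theta>0$ be the least squared distance from one of these vectors to the span of the others, and number the points so that $z_{x_{2n}}$ attains it.

Replacing $x_{2n}$ by another point cannot increase the determinant. Hence every $z_x$ is within squared distance $\theta$ of some combination $\sum_{j<2n}h_j(x)z_{x_j}$. For $V=\mathrm{span}(\bar g,h_1,\dots,h_{2n-1})$, the left side of (11) is therefore at most $\theta$.

To bound $\theta$, let $B\subset\{1,\dots,2n\}$ have $n$ elements, and project onto the orthogonal complement of $\{z_{x_i}:i\in B\}$. The other $n$ projected vectors satisfy the hypothesis of Lemma 2. With $\rho^2=n\theta/288$, that lemma gives probability at most $4^{-n}$. There are fewer than $4^n$ sets $B$. So for some $\xi\in(0,1)^{2n}$, the vector $\sum_i\xi_iz_{x_i}$ is farther than $\rho$ from $\mathrm{span}\{z_{x_i}:i\in B\}$ for every $B$.

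Let $\nu$ place mass proportional to $\xi_i$ at $x_i$. Every deterministic linear $n$ point rule for $\nu$ has Bayes risk at least $\rho^2/(2n)^2=\theta/(1152n)$, and so does every randomized one. Thus $\theta\le R$, which proves (11).

Now apply Lemma 1 to the self-adjoint operators $Q$ on $L^2(\mu)$ with eigenvalues in $[0,1]$ and trace at most $2n$, taking $R_f(Q)=\langle f,f-Qf\rangle_\mu$. By (11), one such $Q$ has $R_f(Q)\le R$ for all $f\in\mathcal F$. Its eigenvectors with eigenvalue at least $1/2$ span a space of dimension at most $4n$. The squared distance from $f$ to that space is at most $2R_f(Q)\le48^2n(e_n^{\rm lin})^2$. This proves the first inequality.

For the last assertion, apply (5) to this space and average $5\cdot48^2n$ independent residuals. □

A net may balance many more strata than it has points. Theorem 3 shows that, uniformly over the measure and up to a constant factor in the error, a linear $n$ point rule is worth no more than $4n$ control variates.

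## 7. UNRESTRICTED NODES

A numerical method can often evaluate $f$ where $\mu$ has no mass. On a finite domain the value of this freedom is limited by the number of bits in a node. For $s$ variables stored to $p$ bits each, that number is $\log_2N=ps$.

THEOREM 4. *Let $\mathcal X$ have $N\ge2$ points, let the functions in $\mathcal F$ be bounded by 1, and let all methods be unrestricted. Fix $\mu_0\in\mathcal M$ and $\lambda,\varepsilon\in(0,1]$. Suppose that for each $\nu\in\mathcal M$, some $n$ point method has RMSE at most $\varepsilon$ throughout $\mathcal F$ for the measure $(1-\lambda)\mu_0+\lambda\nu$. Then for every $\mu\in\mathcal M$, an estimator* (3) *has RMSE at most $\varepsilon$ throughout $\mathcal F$, with*

$$2M\le C\,n\log N\,\bigl(\lambda^{-2}+\log\log(16/\varepsilon)\bigr).$$

PROOF. The hypothesis covers $\mu_0$ itself, and

$$I_\nu=\lambda^{-1}\bigl(I_{(1-\lambda)\mu_0+\lambda\nu}-(1-\lambda)I_{\mu_0}\bigr).$$

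So $e_{2n}\le2\varepsilon/\lambda$ in the unrestricted setting. Apply Lemma 5 with $n_\ell=2n$, $\varepsilon_\ell=2\varepsilon/\lambda$ and the values of $\eta_\ell$ and $L$ that led to (9). With $k=2n\lceil\log_2N\rceil$, a pilot of $2kL$ evaluations has $E\|f-h\|_\mu^2\le4C_1k\varepsilon^2/\lambda^2$ for all $f\in\mathcal F$. Take $M=\max(2kL,\lceil4C_1k/\lambda^2\rceil)$. □

Thus an advantage over control variates that is much larger than this factor cannot survive even a fixed small contamination of the measure.

### 7.1 The Logarithm Is Nearly Sharp

Let $\mathcal X$ consist of the probability vectors in $\mathbb R^d$ whose entries are multiples of $d^{-2}$, so that $\log N\le d\log(d^2+1)$. Let $f_\sigma(x)=\sigma^Tx$ for $\sigma\in\{-1,1\}^d$. If $\mu$ has mean $p$, let $X$ be the vector of relative frequencies in $d^2$ independent draws from $p$. Then $f_\sigma(X)$ is unbiased for $I_\mu(f_\sigma)$, with variance at most $d^{-2}$. One evaluation therefore attains $\varepsilon=1/d$ for every measure.

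Now let $\mu$ be uniform on the $d$ unit vectors, and suppose that (3) attains $\varepsilon$ with $M\le d$. Then some deterministic pilot has $\mathrm{Var}_\mu(f_\sigma-h)\le2/d$ for at least half of the vectors $\sigma$. For these, $\sum_j(\sigma_j-h_j-c)^2\le2$ for some $c$, where $h_j$ is the value of $h$ at unit vector $j$. So $\sigma_j$ is the sign of $h_j+c$ with at most two exceptions.

Varying $c$ gives at most $d+1$ sign patterns, so each output $h$ serves at most $(d+1)^3$ vectors $\sigma$. Each evaluation has at most $d^2+1$ possible results. Hence

$$(d^2+1)^M(d+1)^3\ge2^{d-1},$$

and $M$ is at least of order $d/\log d$. The cost ratio in Theorem 4 can therefore be at least of order $\log N/(\log\log N)^2$, even with $\lambda=1$.

## 8. MIXED SMOOTHNESS

Fix $r>1/2$. Let $\mathcal F$ consist of the continuous periodic functions on $[0,1]^s$ whose Fourier coefficients satisfy

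$$\sum_{\omega\in\mathbb Z^s}|c_\omega(f)|^2\prod_{j=1}^s\max(1,|\omega_j|)^{2r}\le c,$$

with $c>0$ small enough that $|f|\le1$. This class is equicontinuous. Its Kolmogorov width under Lebesgue measure has order $J^{-r}(\log J)^{r(s-1)}$ (Dũng, Temlyakov and Ullrich, 2018). By (6), $d_J$ is at least that large. Theorem 3 then gives

$$e_n^{\rm lin}\ge c'\,n^{-r-1/2}(\log n)^{r(s-1)}$$

for some $c'>0$ that does not depend on $n$.

For Lebesgue measure itself, the rule of Ullrich (2017) has RMSE $O(n^{-r-1/2})$ with $n$ nodes on average. It saves the entire logarithmic factor that regression pays. No linear rule with nodes in the support can save any power of that logarithm for all measures. We offer this as an illustration of Theorem 3; see Ullrich (2026) for a direct study of hard measures.

## 9. CONCLUSIONS

For bounded classes, integrating well against every measure and approximating well under every measure are essentially the same problem, and the errors differ by the Monte Carlo factor $n^{-1/2}$. A method that improves on the rate of the best control variates must rely on something particular to its measure, or on nodes outside the support.

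The simple form of (3) has two further consequences. First, it is unbiased, and its variance has an unbiased estimate on $M-1$ degrees of freedom. At the level of the rates in Theorem 2, there is no conflict between accuracy and replication. Second, if $h$ is close to $f$, then $\max(0,h-K)$ is at least as close to $\max(0,f-K)$. A uniform rate of this kind for $\mathcal F$ therefore carries over to option payoffs built from it, provided that $f$ itself can be evaluated.

These are existence results with large constants. They do not charge for constructing or integrating the control variate, and so they do not argue against QMC in practice, where the points are cheap and the measure is often uniform. We do not know whether the iterated logarithm in Theorem 1 is necessary. It is absent for linear rules and for regular rates.
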